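# The price of one more constraint in canonical and microcanonical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-entropy models with local constraints often serve as null models, against which one tests for a further, global pattern. We ask whether the verdict of the Minimum Description Length (MDL) principle depends on the local constraints being soft (canonical) or hard (microcanonical). Using the Normalized Maximum Likelihood (NML) on binary $n\times m$ matrices, we prove that: (i) one global constraint adds at most a logarithm to the microcanonical complexity, whereas a generic linear one adds the entire complexity gap between the two ensembles to the canonical complexity, whenever the local constraints are totally unimodular; (ii) this price is at least linear in $n$ for row constraints and any bounded non-degenerate covariate, and for square matrices with row and column constraints and a locally generic covariate; (iii) in these two settings, for bounded non-degenerate covariates and link probabilities of a common order, canonical MDL rejects true effects that microcanonical MDL accepts, both by extensive margins, and it is inconsistent at bounded mean degree; (iv) with row and column constraints and a fixed number $m\ge3$ of columns, canonical MDL finds extensive evidence for a block structure that is absent, for almost all parameters of a null model with two groups of rows.

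## I. Introduction

Maximum-entropy models are a standard benchmark for networks and other binary arrays [2]. One constrains local quantities, such as the degrees, and asks whether something else, such as distance or group membership, is needed to explain the data.

The local constraints can hold on average, as in the canonical ensemble, or exactly, as in the microcanonical one. When their number is extensive, the two ensembles can remain different in the thermodynamic limit [3–5]. Giuffrida, Squartini, Grünwald and Garlaschelli [1] brought this phenomenon into model selection by comparing NML description lengths [6–8]. They showed that the microcanonical model is the more complex one, and that for row constraints the complexity gap is at least linear in the number of rows.

Their comparison keeps the constraints fixed and varies the ensemble. In applications, one usually fixes the ensemble and varies the constraints. If non-equivalence only shifted all competing description lengths by a common amount, it would not affect the outcome. The question is therefore whether the two ensembles select the same constraints.

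We show that they do not. The usual asymptotics charge about $\frac12\ln(nm)$ nats for one more parameter. Hard local constraints respect this order of magnitude. With soft ones, *a single generic parameter costs the whole complexity gap found in* [1], provided the constraints are totally unimodular, as row and column sums are. Where the gap is extensive, canonical MDL misses real effects. We also exhibit a regime where the gap is small and canonical MDL accepts false ones.

Several earlier results are related. Maximum likelihood is known to be biased in the presence of many nuisance parameters, and conditioning on their sufficient statistics is the classical remedy [9–12]. Microcanonical tests have been developed in [13]. This bias is the mechanism behind result (iv). Results (i)–(iii) have a different origin, since they come from the complexity term and occur even when the profile score is unbiased. NML is known to be inconsistent for Markov order selection over unboundedly many models [14], while here only two models compete, and they differ by one parameter. For logistic regression, Dowty [15] showed that the Fisher volume is discontinuous at non-generic designs, and the complexity with unbounded parameters is studied in [16, 17]. From that literature we borrow the idea of counting perfectly separable data.

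Section II sets up the comparison, and Section III determines the price of one constraint. Section IV evaluates it for one-sided and two-sided local constraints. Section V derives the consequences for model selection. The longer proofs are in the Appendices.

## II. The MDL principle for nested models

### A. Soft and hard local constraints

Let $\mathbf G=(g_{ij})$ be a binary $n\times m$ matrix, and let $V=nm$. The local constraints $\mathbf c(\mathbf G)$ take $\mathcal N_{\mathcal C}$ distinct values. We call *fiber* the set of matrices sharing one value. Given a further real statistic $t(\mathbf G)$, consider

$$
P_{\rm can}(\mathbf G;\boldsymbol\theta,\gamma)\propto e^{\boldsymbol\theta\cdot\mathbf c(\mathbf G)+\gamma t(\mathbf G)},\qquad
P_{\rm mic}(\mathbf G;\mathbf c,\gamma)\propto\delta_{\mathbf c(\mathbf G),\mathbf c}\,e^{\gamma t(\mathbf G)}.\tag{1}
$$

Setting $\gamma=0$ gives the two *null* models, which are those of [1]. Letting $\gamma$ range over $\mathbb R$ gives the two *extended* models. The new constraint is soft in both, so only the treatment of the local constraints differs.

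If $Q(\mathbf c;\boldsymbol\theta,\gamma)$ denotes the canonical probability of a fiber, then

$$
P_{\rm can}(\mathbf G;\boldsymbol\theta,\gamma)=Q(\mathbf c(\mathbf G);\boldsymbol\theta,\gamma)\,P_{\rm mic}(\mathbf G;\mathbf c(\mathbf G),\gamma).\tag{2}
$$

### B. Gain, price and evidence

Let $\mathcal L(\mathbf G)$ be the supremum of the likelihood over a model. The NML description length is

$$
\mathrm{DL}(\mathbf G)=-\ln\mathcal L(\mathbf G)+\mathrm{COMP},\qquad \mathrm{COMP}=\ln\sum_{\mathbf G}\mathcal L(\mathbf G).
$$

We mark the extended models with a superscript $+$. In either ensemble, we define the *gain*, the *price* and the *evidence* of the new constraint as

$$
\Lambda=\ln\frac{\mathcal L^+}{\mathcal L},\qquad \Pi=\mathrm{COMP}^+-\mathrm{COMP},\qquad \mathcal E=\mathrm{DL}-\mathrm{DL}^+=\Lambda-\Pi .
$$

Gain and price are non-negative. MDL favors the new constraint when $\mathcal E>0$.

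The relative entropy between the null ensembles satisfies $e^{-D_{\rm KL}(\mathbf c)}=\sup_{\boldsymbol\theta}Q(\mathbf c;\boldsymbol\theta,0)$. As shown in [1], $\mathrm{COMP}_{\rm mic}=\ln\mathcal N_{\mathcal C}$, and the *complexity gap* is

$$
\Gamma\equiv\mathrm{COMP}_{\rm mic}-\mathrm{COMP}_{\rm can}=-\ln\Big[\frac1{\mathcal N_{\mathcal C}}\sum_{\mathbf c}e^{-D_{\rm KL}(\mathbf c)}\Big]\ge0.\tag{3}
$$

## III. Price of one constraint in canonical and microcanonical models

We are mainly interested in linear constraints. Viewing $\mathbf G$ as a vector, these read

$$
\mathbf c=A\mathbf G,\qquad t=\mathbf z\cdot\mathbf G=\sum_{i,j}z_{ij}g_{ij},
$$

where the real matrix $\mathbf z$ is called the *covariate*. The matrix $A$ is *totally unimodular* if all its minors are $0$ or $\pm1$. This holds for row sums, and for row and column sums together. We call $\mathbf z$ *generic* if $t$ is injective on every fiber, which excludes only finitely many hyperplanes.

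**Theorem 1.**

*(a) For arbitrary $\mathbf c$ and $t$, one has $\Pi_{\rm mic}\le\ln(2V+2)$. Under every distribution of either null model, and for every $\tau>0$,*

$$
\Pr(\mathcal E_{\rm mic}\ge\tau)\le2e^{-\tau}.\tag{4}
$$

*(b) For arbitrary $\mathbf c$ and $t$, one has $\Pi_{\rm can}\le\Gamma+\ln(2V+2)$. The choice $t=-|\mathbf c|^2$ gives $\Pi_{\rm can}=\Gamma$.*

*(c) If $A$ is totally unimodular and $\mathbf z$ is generic, then*

$$
\Gamma\le\Pi_{\rm can}\le\Gamma+\ln(2V+2).\tag{5}
$$

### A. Price in microcanonical models

*Proof of (a).* List the matrices of a fiber by decreasing $t$. For $\gamma\ge0$ their probabilities are non-increasing, so the $j$-th is at most $1/j$. For $\gamma\le0$ the same holds from the other end of the list. Hence $\mathcal L^+_{\rm mic}$ sums over the fiber to at most $2\sum_{j\le2^V}1/j\le2V+2$. Summing over the fibers bounds $\Pi_{\rm mic}$.

Under a null distribution, $\mathbf G$ is uniform given its fiber. With $\mathbb E$ denoting the uniform average on that fiber, put

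$$
I(s)=\sup_{\gamma\ge0}\big[\gamma s-\ln\mathbb E\,e^{\gamma t}\big].
$$

Let $s_0$ be the smallest attained value of $t$ with $I(s_0)\ge\tau$, if there is one. The Chernoff bound gives $\Pr(I(t)\ge\tau)\le\Pr(t\ge s_0)\le e^{-\tau}$. The same argument applies to the supremum over $\gamma\le0$. Since $\Lambda_{\rm mic}$ is the larger of the two suprema and $\mathcal E_{\rm mic}\le\Lambda_{\rm mic}$, we obtain (4). ∎

Little changes if the new constraint is also hard, provided that $t$ takes at most $R$ values, with $R$ polynomial in $V$. The price is then at most $\ln R$, and the gain is at least $\Lambda_{\rm mic}$. Under the null, the exponential of the gain has mean at most $R$, so the evidence exceeds $\ln R+\tau$ with probability at most $e^{-\tau}$.

### B. Price in canonical models

*Proof of (b).* By (2), $\mathcal L^+_{\rm can}\le\mathcal L^+_{\rm mic}$. Therefore $\Pi_{\rm can}\le\Gamma+\Pi_{\rm mic}$, and (a) applies.

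For $t=-|\mathbf c|^2$, the extended model contains the distributions proportional to $e^{-\gamma|\mathbf c-\mathbf c_0|^2}$, known as Gaussian ensembles [18]. As $\gamma\to\infty$, they tend to the uniform distribution on the fiber of $\mathbf c_0$. Every distribution of this model is constant on fibers, so $\mathcal L^+_{\rm can}=\mathcal L_{\rm mic}$. ∎

Part (c) says that an ordinary linear covariate is just as expensive.

*Proof of (c).* Call $\mathbf G$ *separable* if, for some $\boldsymbol\theta$, the matrix $\mathbf z+A^{\mathsf T}\boldsymbol\theta$ is positive where $g_{ij}=1$ and negative where $g_{ij}=0$. In that case $P_{\rm can}(\mathbf G;s\boldsymbol\theta,s)\to1$ as $s\to\infty$, so $\mathcal L^+_{\rm can}(\mathbf G)=1$.

Fix a fiber and maximize $\mathbf z\cdot\mathbf q$ over the polytope $\{\mathbf q\in[0,1]^V:A\mathbf q=\mathbf c\}$. By total unimodularity its vertices are binary [19]. By genericity the maximizer is a unique matrix $\mathbf G_{\mathbf c}$ of the fiber.

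A solvable linear program has a strictly complementary pair of primal and dual solutions [19]. Here this means that $\mathbf z+A^{\mathsf T}\boldsymbol\theta=\mathbf u-\mathbf v$ with $\mathbf u,\mathbf v\ge0$, where $\mathbf u$ is positive exactly on the ones of $\mathbf G_{\mathbf c}$ and $\mathbf v$ exactly on its zeros. Thus every fiber contains a separable matrix, and $\mathrm{COMP}^+_{\rm can}\ge\ln\mathcal N_{\mathcal C}$. ∎

### C. Comparing the two prices

Any extensive disagreement between the verdicts requires non-equivalence. Indeed, suppose that $\sup_{\boldsymbol\theta}Q(\mathbf c;\boldsymbol\theta,\gamma)\ge e^{-D}$ for all $\mathbf c$ and $\gamma$. By (2), corresponding description lengths differ by at most $D$, so $|\mathcal E_{\rm can}-\mathcal E_{\rm mic}|\le2D$.

Theorem 1 also bears on the *model-level equivalence* proposed in [1]. This requires that the relative entropy $D^{\rm NML}_{\rm KL}$ between the two null NML distributions be $o(n)$, and [1] asks whether it implies ensemble equivalence. The formula for $D^{\rm NML}_{\rm KL}$ given there can be rewritten as

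$$
\overline{D_{\rm KL}}=D^{\rm NML}_{\rm KL}+\Gamma,
$$

where the bar is the uniform average over $\mathbf c$. Both terms on the right are non-negative, and Theorem 1(b) identifies the second one.

**Corollary 1.** *For arbitrary constraints with $\ln V=o(n)$, one has $\overline{D_{\rm KL}}=o(n)$ if and only if model-level equivalence holds and $\sup_t\Pi_{\rm can}=o(n)$.*

## IV. Applications to maximum-entropy models

Let $\mathbf z^\perp$ be the orthogonal projection of $\mathbf z$ onto the kernel of $A$. For row constraints it is obtained by centering the rows, and for row and column constraints by centering both. For a fixed $\delta\in(0,1)$, we call the covariate *bounded and non-degenerate* if

$$
|z_{ij}|\le1,\qquad \sum_{i,j}(z^\perp_{ij})^2\ge\delta V.\tag{6}
$$

### A. Enforcing one-sided local constraints

Let the constraints be the row sums $r_i$. From [1], $\Gamma=n\ln[(m+1)/S_m]$, where $S_m\sim\sqrt{\pi m/2}$ is the NML normalizer of $m$ Bernoulli variables. For generic $\mathbf z$ and $m\to\infty$, Eq. (5) becomes

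$$
\Pi_{\rm can}=\frac n2\Big[\ln\frac{2m}{\pi}+o(1)\Big]+O(\ln V).
$$

To leading order, one global parameter costs as much as all $n$ local parameters together. An extensive price requires neither genericity nor unbounded values of $\gamma$.

**Theorem 2.** *For row constraints and any covariate satisfying (6), $\Pi_{\rm can}\ge\kappa n$ for all $n$ and $m$, where $\kappa>0$ depends only on $\delta$. This remains true if $\gamma$ is confined to $[0,1]$.*

The proof is in Appendix A1. The result covers, for instance, a constraint on the number of ones in the first half of the columns.

### B. Enforcing two-sided local constraints

Now let $m=n$ and constrain both the row sums $r_i$ and the column sums $s_j$, as in the bipartite configuration model. For an absolute constant $k$, fixed in Appendix A2, we call $\mathbf z$ *locally generic* if at least $99.9\%$ of its $k\times k$ submatrices are generic. Every generic covariate is locally generic.

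**Theorem 3.** *For row and column constraints and all large $m=n$,*

$$
n/50\le\Gamma\le2n+2 .
$$

*Moreover, $\Pi_{\rm can}\ge n/100$ for every locally generic covariate.*

The proof is in Appendix A2. Local genericity allows covariates with finitely many values. Split the rows and the columns into $K\ge1000k^2$ equal groups each, and let $\mathbf z$ be constant on the resulting blocks, with values obeying no relation with coefficients $0,\pm1$. A random $k\times k$ submatrix has its rows in distinct groups, and likewise its columns, with probability at least $1-k^2/K$. So $\mathbf z$ is locally generic.

The degree-corrected block model [20] with these groups, in its binary canonical form, contains this one-parameter extension. Its $K^2$ block constraints therefore cost at least $n/100$ nats. They cost at most $K^2\ln(V+1)$ nats when all constraints are hard.

## V. Canonical VS microcanonical model selection

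A large price would be harmless if the gain compensated for it. We now show that it does not.

### A. Missed constraints

Draw $\mathbf G$ from the extended canonical model, so that canonical MDL is correctly specified. The entries are independent, with odds $x_{ij}e^{\gamma z_{ij}}$. Here $x_{ij}=e^{\alpha_i}$ for one-sided constraints and $x_{ij}=e^{\alpha_i+\beta_j}$ for two-sided ones. We assume

$$
\delta\rho\le x_{ij}\le\rho/\delta,\qquad 1/m\le\rho\le1,\tag{7}
$$

and set $d=\rho m$ and $L=nd$. Thus $d$ is the order of the mean row sum, and $L$ that of the number of ones. The range of $\rho$ extends from sparse to dense matrices. All quantities except $\delta$ may depend on $n$.

**Theorem 4.** *Consider row constraints with any $m\ge2$, or row and column constraints with $m=n$. Assume (6) and (7). There are $a,b,\gamma_0>0$, depending only on $\delta$, such that for $|\gamma|\le\gamma_0$*

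$$
\mathcal E_{\rm mic}\ge a\gamma^2L-\ln(2V+2)\quad\text{with probability at least }1-2e^{-a\gamma^2L},\tag{8}
$$

$$
\mathcal E_{\rm can}\le b\gamma^2L-\Pi_{\rm can}+n^{2/3}\quad\text{with probability tending to 1 as }n\to\infty.\tag{9}
$$

The proof is in Appendices B1 and B2.

Suppose that the constraint is accepted when its evidence exceeds $\ln V$. By (4), microcanonical MDL raises a false alarm with probability at most $2/V$. By (8), it detects the effect once $\gamma^2L\ge(3/a)\ln V$. This is optimal up to the logarithm, because the relative entropy between the distributions at $\gamma$ and at $0$ is $O(\gamma^2L)$.

For canonical MDL, combining Theorems 2–4 gives the following.

**Corollary 2.** *In the setting of Theorem 4, assume that $\ln m=o(n)$ and, in the two-sided case, that $\mathbf z$ is locally generic. There are $\epsilon,\epsilon'>0$, depending only on $\delta$, such that for $\gamma^2=\epsilon/d$*

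$$
\mathcal E_{\rm mic}\ge\epsilon'n\qquad\text{and}\qquad\mathcal E_{\rm can}\le-\epsilon'n
$$

*with probability tending to 1. The second bound also holds for all smaller $|\gamma|$.*

For dense square matrices, microcanonical MDL thus detects effects of order $\sqrt{\ln n}/n$, while canonical MDL misses effects of order $1/\sqrt n$. If $d$ is bounded, as in sparse networks or with a fixed number of columns, canonical MDL rejects a fixed non-zero effect however large $n$ becomes. It is therefore inconsistent.

### B. Spurious constraints

The opposite error occurs for tall matrices. Constrain rows and columns, fix $m\ge3$, and let $n$ be even. Let $t$ count the ones in the block formed by the first $n/2$ rows and a non-empty proper subset $J$ of the columns. Draw $\mathbf G$ from the canonical *null* model, with column parameters $\boldsymbol\beta$ and with row parameters $\alpha^{(1)}$ and $\alpha^{(2)}$ in the two halves.

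**Theorem 5.** *For Lebesgue-almost every $(\alpha^{(1)},\alpha^{(2)},\boldsymbol\beta)$, the ratio $\mathcal E_{\rm can}/n$ converges in probability to a positive constant, while $\mathcal E_{\rm mic}$ obeys (4). Moreover, no rule comparing $\Lambda_{\rm can}$ with a data-independent penalty is consistent for all values of $(\alpha^{(1)},\alpha^{(2)},\boldsymbol\beta,\gamma)$.*

The proof is in Appendix B3. Canonical and microcanonical averages differ by an amount that depends on the row sum, and the block parameter absorbs this difference. Replacing NML by AIC or BIC does not help.

### C. Future research

Theorem 3 does not cover square matrices with only two communities, and its constants are not optimized. Assumption (7) excludes heavy-tailed degrees, although Theorems 1–3 do not depend on it. We have not treated Bayesian description lengths, where the outcome will depend on the prior for the local parameters.

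## VI. Conclusion

The complexity gap between the two ensembles has an operational meaning. Up to a logarithm, it is the largest price that a canonical model can charge for one more constraint, and for totally unimodular constraints almost every linear covariate is charged that price.

Non-equivalence therefore does not cancel when sets of constraints are compared. In the settings above, canonical NML rejects true constraints or accepts false ones by extensive margins, even on data generated by the canonical model itself. Hard local constraints avoid both errors. This gives a reason to use them for model selection whether or not the constraints are believed to fluctuate.

## Appendix A: Complexity bounds

Throughout the Appendices, $\sigma(y)=1/(1+e^{-y})$.

### 1. One-sided local constraints: proof of Theorem 2

For $\mathbf b\in\mathbb R^m$, let $X$ be a sum of independent Bernoulli variables with log-odds $\alpha+b_j$, and put

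$$
S(\mathbf b)=\sum_{r=0}^m\sup_\alpha\Pr\nolimits_\alpha(X=r),\qquad S(\mathbf 0)=S_m .
$$

Fix $\gamma=1$ in the extended model. The rows are independent and $r_i$ is sufficient for $\alpha_i$, so

$$
\Pi_{\rm can}\ge\sum_i\ln[S(\mathbf z_i)/S_m],\tag{A1}
$$

where $\mathbf z_i$ is the $i$-th row of $\mathbf z$.

For $0<r<m$, the supremum is attained when $\mathbb EX=r$. Hoeffding [21, Theorem 5] proved that, among sums of $m$ independent Bernoulli variables with integer mean $0<r<m$, the probability of the value $r$ is minimized by the binomial distribution, and only by it. Hence $S(\mathbf b)\ge S_m$, strictly unless $\mathbf b$ is constant.

By (6), at least $\delta n/2$ rows of $\mathbf z$ have empirical variance at least $\delta/2$. By (A1), it suffices to bound $S(\mathbf b)/S_m$ away from 1 for $\mathbf b\in[-1,1]^m$ of variance at least $\delta/2$, uniformly in $m$. For each fixed $m$ this follows from compactness, since $S$ is lower semicontinuous.

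For large $m$, use $\partial_\alpha\Pr(X=r)=(r-\mathbb EX)\Pr(X=r)$. As a function of $\alpha$, this probability has total variation equal to twice its supremum if $0<r<m$, and equal to 1 otherwise. Thus

$$
S(\mathbf b)=1+\frac12\int_{\mathbb R}\mathbb E_\alpha|X-\mathbb E_\alpha X|\,d\alpha .
$$

Take any sequence of such vectors with $m\to\infty$. Along a subsequence, their empirical distributions converge to a law $\nu$ on $[-1,1]$ of positive variance. The central limit theorem, Fatou's lemma and Jensen's inequality give

$$
\liminf\frac{S(\mathbf b)}{\sqrt m}\ge\frac1{\sqrt{2\pi}}\int\Big[\int\sigma'(\alpha+y)\,d\nu(y)\Big]^{1/2}d\alpha>\frac1{\sqrt{2\pi}}\int\sqrt{\sigma'(\alpha)}\,d\alpha=\sqrt{\frac\pi2}.
$$

The second inequality is strict because $\sigma'(\alpha+y)$ is strictly monotone in $y\in[-1,1]$ for $\alpha>1$. Since $S_m/\sqrt m\to\sqrt{\pi/2}$, the uniform bound follows. ∎

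### 2. Two-sided local constraints: proof of Theorem 3

The number of out-degree sequences of orientations of a graph equals its number of forests [22]. Binary $n\times n$ matrices are orientations of the complete bipartite graph, which has $n^{2n-2}$ spanning trees. Therefore

$$
n^{2n-2}\le\mathcal N_{\mathcal C}\le(n+1)^{2n}.\tag{A2}
$$

Call $\mathbf M$ a *threshold matrix* if $M_{ij}=\mathbb 1[\alpha_i+\beta_j>0]$ for some $\boldsymbol\alpha,\boldsymbol\beta$. The $n!^2$ row and column permutations of the triangular matrix of ones are threshold matrices. By scaling the parameters, they have $\mathcal L_{\rm can}=1$ and are separable for every covariate. Hence $\Gamma\le2n\ln(n+1)-2\ln n!\le2n+2$.

*Upper bound on the null complexity.* Consider a sum of independent variables, each vanishing with probability at least $1/2$ and otherwise taking one fixed non-zero value. The sum equals a given $s\ne0$ with probability at most $1/2$. Indeed, if this probability is $u\le1/2$, adding a variable that is non-zero with probability $p\le1/2$ makes it at most $(1-p)u+p(1-u)\le1/2$.

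Fix $\boldsymbol\theta=(\boldsymbol\alpha,\boldsymbol\beta)$ and its threshold matrix $\mathbf M$. The observation applies to every row sum and column sum of $\mathbf G-\mathbf M$. The rows are independent, and so are the columns. Thus, if $\mathbf c$ differs from $\mathbf c(\mathbf M)$ in more than $h$ of its $2n$ coordinates, then $Q(\mathbf c;\boldsymbol\theta,0)\le2^{-h/2}$.

Next, count the vectors $\mathbf c$ that differ from some $\mathbf c(\mathbf M)$ in at most $h$ coordinates. There are $\binom{2n}h(n+1)^h$ ways to choose $h$ exceptional coordinates and their values. The other coordinates are determined by the joint order of the $2n$ numbers $\alpha_i$ and $-\beta_j$, with rows first in case of ties. In this order, an exceptional item only needs to be marked as a row or a column. This leaves at most $2^h(2n)!/h!$ possibilities. Altogether,

$$
e^{\mathrm{COMP}_{\rm can}}\le(n+1)^{2n}2^{-h/2}+(2n)!\Big[\frac{e(2n+2)}h\Big]^{2h}.
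$$

Take $h=\lceil0.06n\rceil$. For large $n$, the two terms are at most $n^{2n}e^{-0.0207n}$ and $n^{2n}e^{-0.07n}$. Hence

$$
\mathrm{COMP}_{\rm can}\le2n\ln n-0.0205\,n ,\tag{A3}
$$

and (A2) gives $\Gamma\ge n/50$.

*Lower bound on the extended complexity.* Choose an ordering of the rows and one of the columns. Cut each into $B=\lfloor n/(k+1)\rfloor$ consecutive groups of size $k+1$. Build a matrix as follows:

- Fill the leftover rows and columns with zeros.
- Fill the blocks below the diagonal with ones, and those above it with zeros.
- In each diagonal block, fill the first row and column with zeros. In the remaining $k\times k$ positions, place any pattern that is separable for the corresponding submatrix of $\mathbf z$.

The result is separable. To see this, first separate each diagonal block. Then add $Tu$ to the row parameters and $-Tu$ to the column parameters of group $u$, with $T$ large. Finally, make the leftover parameters very negative.

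By the proof of Theorem 1(c) and by (A2), a generic submatrix offers at least $k^{2k-2}$ patterns. Any submatrix offers at least $k!^2\ge k^{2k-2}e^{-2k}$. Under random orderings, each of the $B$ submatrices is uniformly distributed. By Jensen's inequality, the total number of choices of orderings and patterns is at least

$$
n!^2\big[k^{2k-2}e^{-2k/1000}\big]^B .
$$

A row of group $u$ has sum between $(u-1)(k+1)$ and $(u-1)(k+1)+k$, so its sum reveals its group. The same is true for columns. Each matrix therefore arises from at most $n^{2k}(k+1)!^{2B}$ choices, where the first factor accounts for the leftovers. Stirling's formula gives

$$
\mathrm{COMP}^+_{\rm can}\ge2n\ln n-\frac n{500}-C_0\,n\frac{\ln k}k-O_k(\ln n),
$$

with $C_0$ an absolute constant. Fix $k\ge2$ such that $C_0\ln k/k\le1/200$. Subtracting (A3) gives $\Pi_{\rm can}\ge n/100$ for large $n$. ∎

## Appendix B: Likelihood gains

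In the first two subsections, $\kappa$ and $C$ are positive constants that depend only on $\delta$ and may change from line to line. The same dependence is understood in $\asymp$, $O$ and $O_P$. We take $\gamma_0\le1$ small enough, and "w.h.p." means with probability tending to 1.

Let $p_{ij}=\mathbb Eg_{ij}$ and $p^0_{ij}=x_{ij}/(1+x_{ij})$. Then

$$
p_{ij}\asymp\rho,\qquad 1-p_{ij}\asymp1,\qquad |p_{ij}-p^0_{ij}|\le C|\gamma|\rho .
$$

In the two-sided case, put $\square=z_{ij}-z_{i'j}-z_{ij'}+z_{i'j'}$. The average of $\square^2$ over all $i,i',j,j'$ equals $4|\mathbf z^\perp|^2/V\ge4\delta$.

### 1. Microcanonical gain: proof of (8)

We place disjoint *tiles* in the matrix. In the one-sided case, a tile consists of two entries of a row, and it is *active* if it contains exactly one 1. In the two-sided case, a tile is a $2\times h$ submatrix with $h=\max(2,\lfloor1/\rho\rfloor)$. It is active if it contains exactly two ones, in different rows and different columns.

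An active tile can be *switched*, by moving the single 1 in the first case and by exchanging the columns of the two ones in the second. This preserves $\mathbf c$ and changes $t$ by some amount $\pm\zeta$, with $|\zeta|\le4$. Let $W$ be the sum of $\zeta^2$ over the active tiles.

We first show that some tiling has $\mathbb EW\ge\kappa L$, by averaging over random tilings.

- In the one-sided case, pair the entries of each row at random. There are $n\lfloor m/2\rfloor$ tiles, each active with probability at least $\kappa\rho$. By (6), $\zeta^2$ has average at least $2\delta$.
- In the two-sided case, permute rows and columns at random and cut out $\lfloor n/2\rfloor\lfloor n/h\rfloor\ge\kappa L$ tiles. Each has $\binom h2\ge\kappa\rho^{-2}$ pairs of columns. It is active on a given pair with probability at least $\kappa\rho^2$, because $h\rho\le2$. Here $\zeta^2=\square^2$ has average at least $4\delta$.

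Fix such a tiling. The tiles are independent and contribute bounded non-negative terms, so the Chernoff bound gives $\Pr(W<\kappa L)\le e^{-\kappa L}$.

Group the matrices into classes connected by switches. Each class lies in one fiber and has constant $W$. Let $P$ be the true distribution, and let

$$
\tilde P(\mathbf G)=Q(\mathbf c(\mathbf G);\boldsymbol\theta,\gamma)\,P_{\rm mic}(\mathbf G;\mathbf c(\mathbf G),0).
$$

This is a probability distribution, and $\Lambda_{\rm mic}\ge\ln(P/\tilde P)$ by (2).

Given the class, the switches are independent. They have odds $e^{\gamma\zeta}$ under $P$ and are fair under $\tilde P$. The Bhattacharyya coefficient of one switch is

$$
\frac{\cosh(\gamma\zeta/4)}{\sqrt{\cosh(\gamma\zeta/2)}}\le e^{-\kappa\gamma^2\zeta^2}.
$$

Multiplying these coefficients, and applying the Cauchy–Schwarz inequality over the classes, we get

$$
\Pr(\Lambda_{\rm mic}\le s,\ W\ge\kappa L)\le e^{s/2}\sum_{\mathbf G:\,W\ge\kappa L}\sqrt{P(\mathbf G)\tilde P(\mathbf G)}\le e^{s/2-\kappa\gamma^2L}.
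$$

Taking $s=a\gamma^2L$ with $a$ small, and using Theorem 1(a), proves (8). ∎

### 2. Canonical gain: proof of (9)

We must show that $\Lambda_{\rm can}\le b\gamma^2L+n^{2/3}$ w.h.p. Products of matrices below are entrywise.

Let $\mathbf q\in[0,1]^V$ satisfy $A\mathbf q=A\mathbf G$ and $\mathbf z\cdot\mathbf q=\mathbf z\cdot\mathbf G$. A member of the extended model with entry probabilities $\mathbf p'$ has log-likelihood $\sum[q\ln p'+(1-q)\ln(1-p')]$, which is at most its value at $\mathbf p'=\mathbf q$. Hence, for every $\hat{\mathbf p}$ in the closure of the null model,

$$
\Lambda_{\rm can}\le\sum\Big[q\ln\frac q{\hat p}+(1-q)\ln\frac{1-q}{1-\hat p}\Big]\le\sum\frac{(q-\hat p)^2}{\hat p(1-\hat p)},\tag{B1}
$$

where entries with $q=\hat p\in\{0,1\}$ contribute zero. We construct $\hat{\mathbf p}$ and $\mathbf q$ in three cases.

**One-sided constraints.** Put $\hat p_{ij}=r_i/m$ and $\hat w_i=(r_i/m)(1-r_i/m)$, and define

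$$
U=\mathbf z\cdot(\mathbf G-\hat{\mathbf p})=\mathbf z^\perp\cdot\mathbf G,\qquad I=\sum_{i,j}\hat w_i(z^\perp_{ij})^2,\qquad q_{ij}=\hat p_{ij}+\frac UI\,\hat w_iz^\perp_{ij}.
$$

Since $\mathbf z^\perp\cdot\mathbf p^0=0$, we have $|U|\le C|\gamma|L+O_P(\sqrt L)$. The variables $m\hat w_i=r_i(m-r_i)/m$ are independent, with mean at least $\kappa d$ and second moment $O(d^2)$. By (6) and Chebyshev's inequality, $I\ge\kappa L$ w.h.p. Then $|U/I|\le1/2$ w.h.p., so $\mathbf q$ is admissible, and (B1) gives

$$
\Lambda_{\rm can}\le U^2/I\le C\gamma^2L+O_P(1).
$$

**Two-sided constraints with $d\le\sqrt n$.** Let $l$ be the number of ones, and put $y_{ij}=r_is_j/l$. Define

$$
\tilde z_{ij}=\sum_{i',j'}\frac{r_{i'}s_{j'}}{l^2}\,\square,\qquad U=\mathbf z\cdot(\mathbf G-\mathbf y),\qquad I=\sum_{i,j} y_{ij}\tilde z_{ij}^2=\frac1{4l^3}\sum_{i,i',j,j'} r_ir_{i'}s_js_{j'}\square^2 .
$$

Here $\tilde{\mathbf z}$ is $\mathbf z$ doubly centered with weights $\mathbf y$. Thus $|\tilde z_{ij}|\le4$, $A(\mathbf y\tilde{\mathbf z})=0$ and $\mathbf z\cdot(\mathbf y\tilde{\mathbf z})=I$.

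Consider a sum over $u$-tuples of entries, $u\le4$, of their product times a bounded deterministic coefficient. It differs from its value at $\mathbf G=\mathbf p$ by $O_P(L^{u-1/2})$. Indeed, only tuples with a repeated entry contribute to the bias, which is $O(L^{u-1})$. Only overlapping tuples contribute to the variance, which is $O(L^{2u-1})$.

Apply this to $l$, $\mathbf z\cdot\mathbf G$, $\sum z_{ij}r_is_j$ and $4l^3I$. We obtain $l\asymp L$ and $I\ge\kappa L$ w.h.p. We also find that $U$ differs by $O_P(\sqrt L)$ from its value at $\mathbf G=\mathbf p$. The expression defining $U$ vanishes at the rank-one matrix $\mathbf x$, and $p_{ij}=x_{ij}[1+O(|\gamma|+\rho)]$. Therefore

$$
|U|\le C(|\gamma|+\rho)L+O_P(\sqrt L).
$$

W.h.p. all row and column sums are at most $C(d+\ln n)$. Then $\max y_{ij}=o(1)$ and $\sum y_{ij}^3\le l\max y_{ij}^2=O(\sqrt n)$.

Take $\hat{\mathbf p}=\mathbf y/(1+\mathbf y)$, which lies in the closure of the null model, and $\mathbf q=\mathbf y(1+U\tilde{\mathbf z}/I)$, which is admissible w.h.p. Since $\rho^2L\le\sqrt n$, Eq. (B1) gives

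$$
\Lambda_{\rm can}\le8U^2/I+8\sum y_{ij}^3\le C\gamma^2L+O_P(\sqrt n).
$$

**Two-sided constraints with $d>\sqrt n$.** We first locate the null estimator by a fixed-point argument, in the spirit of [23]. Let $\mathbf w=\mathbf p^0(1-\mathbf p^0)$, so that $w_{ij}\asymp\rho$. Every *additive* matrix $\Delta_{ij}=u_i+v_j$ satisfies

$$
\|\boldsymbol\Delta\|_\infty\le C\,\|A(\mathbf w\boldsymbol\Delta)\|_\infty/d .\tag{B2}
$$

To prove this, let $\xi=\|A(\mathbf w\boldsymbol\Delta)\|_\infty/d$. The row equations give $u_i+\sum_j\pi_{ij}v_j=O(\xi)$, with probability weights $\pi_{ij}\ge\kappa/n$. Writing $\operatorname{osc}$ for maximum minus minimum, we get $\operatorname{osc}u\le(1-\kappa)\operatorname{osc}v+O(\xi)$. The columns give the symmetric inequality. Both oscillations are thus $O(\xi)$, and so is $u_i+v_j$.

By (B2) and a dimension count, $\boldsymbol\Delta\mapsto A(\mathbf w\boldsymbol\Delta)$ is a bijection from the additive matrices onto the range of $A$.

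Set $\varepsilon=|\gamma|+\sqrt{\ln n/d}$. Bernstein's inequality gives $\|A(\mathbf G-\mathbf p^0)\|_\infty\le Cd\varepsilon$ w.h.p. For $\|\boldsymbol\Delta\|_\infty\le1$, write

$$
\sigma(\ln\mathbf x+\boldsymbol\Delta)=\mathbf p^0+\mathbf w\boldsymbol\Delta+\mathbf R(\boldsymbol\Delta),\qquad |R_{ij}|\le C\rho\Delta_{ij}^2 .
$$

Map an additive $\boldsymbol\Delta$ to the additive solution $\boldsymbol\Delta'$ of $A(\mathbf w\boldsymbol\Delta')=A(\mathbf G-\mathbf p^0-\mathbf R(\boldsymbol\Delta))$. By (B2), $\|\boldsymbol\Delta'\|_\infty\le C(\varepsilon+\|\boldsymbol\Delta\|_\infty^2)$. For small $\varepsilon$ this continuous map preserves the ball of radius $2C\varepsilon$, so it has a fixed point $\boldsymbol\Delta$ there. The matrix $\hat{\mathbf p}=\sigma(\ln\mathbf x+\boldsymbol\Delta)$ belongs to the null model and satisfies $A\hat{\mathbf p}=A\mathbf G$ and $\hat p_{ij}(1-\hat p_{ij})\asymp\rho$.

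Subtract an additive matrix from $\mathbf z$ to obtain $\tilde{\mathbf z}$ with $A(\mathbf w\tilde{\mathbf z})=0$. By (B2), $\|\tilde{\mathbf z}\|_\infty\le C$. Since $\tilde{\mathbf z}\cdot(\mathbf w\boldsymbol\Delta)=0$,

$$
U\equiv\mathbf z\cdot(\mathbf G-\hat{\mathbf p})=\tilde{\mathbf z}\cdot(\mathbf G-\mathbf p^0)-\tilde{\mathbf z}\cdot\mathbf R(\boldsymbol\Delta).
$$

The first term is $O(|\gamma|L)+O_P(\sqrt L)$ and the second is $O(\varepsilon^2L)$. Hence $|U|\le C(|\gamma|L+n\ln n)$ w.h.p.

The matrix $\mathbf q=\hat{\mathbf p}+U\mathbf z^\perp/|\mathbf z^\perp|^2$ differs from $\hat{\mathbf p}$ by at most $C\rho(|\gamma|+\ln n/d)$ in each entry, so it is admissible. By (B1),

$$
\Lambda_{\rm can}\le CU^2/L\le C\gamma^2L+C\sqrt n\ln^2n .
$$

In all three cases the remainder is below $n^{2/3}$ w.h.p., which proves (9). ∎

### 3. Spurious gain: proof of Theorem 5

*The price is small.* The $(m+1)^n$ matrices whose rows have the form $1\cdots10\cdots0$ have $\mathcal L_{\rm can}=1$. To see this, take $\alpha_i=T(r_i+\frac12)$ and $\beta_j=-Tj$, with $T\to\infty$. Since $\mathcal N_{\mathcal C}\le(m+1)^n(n+1)^m$, we get $\Gamma\le m\ln(n+1)$. Theorem 1(b) then gives $\Pi_{\rm can}=O(\ln n)$.

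*The gain has a limit.* For a row $\mathbf g$ of sum $r$ and column parameters $\mathbf b$, let $f(\mathbf g;\mathbf b)\le0$ be the log-likelihood maximized over the row parameter. It vanishes if $r\in\{0,m\}$. Otherwise,

$$
f(\mathbf g;\mathbf b)=\mathbf b\cdot\mathbf g-\min_\alpha\Big[\sum_j\ln(1+e^{\alpha+b_j})-\alpha r\Big].
$$

This function of $\mathbf b$ is analytic and invariant under adding a constant to all coordinates. Its gradient is $\mathbf g-\mathbf p^{(r)}(\mathbf b)$, where $\mathbf p^{(r)}$ is the vector of fitted probabilities. Its Hessian is $-\mathrm{diag}(\mathbf w)+\mathbf w\mathbf w^{\mathsf T}/\sum_jw_j$, with $w_j=p_j^{(r)}(1-p_j^{(r)})$, and it is negative definite modulo constants.

Let $F_u(\mathbf b)$ be the mean of $f$ for a row in half $u=1,2$. All $2^m$ rows have positive probability, and their empirical frequencies converge. Because $f\le0$, the empirical mean of $f$ equals $F_u(\mathbf b)(1+o_P(1))$ uniformly in $\mathbf b$. Hence $\Lambda_{\rm can}/n$ converges in probability to

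$$
\eta=\tfrac12\sup_{\mathbf b,s}\big[F_1(\mathbf b+s\mathbf 1_J)+F_2(\mathbf b)\big]-\tfrac12\sup_{\mathbf b}\big[F_1(\mathbf b)+F_2(\mathbf b)\big].
$$

This argument also applies when the true $\gamma$ is non-zero, and it shows that $\eta$ is continuous in the true parameters.

A row with $g_j=0$ and $g_{j'}=1$ has $f\le b_{j'}-b_j$. Thus $F_1+F_2$ tends to $-\infty$ as $\mathbf b$ diverges modulo constants, and it has a unique maximizer $\mathbf b^*$ modulo constants. By the implicit function theorem,

$$
\Psi=\mathbf 1_J\cdot\nabla F_1(\mathbf b^*)
$$

is analytic in $(\alpha^{(1)},\alpha^{(2)},\boldsymbol\beta)$. Moreover, $\Psi\ne0$ implies $\eta>0$. A non-zero analytic function vanishes only on a null set, so it suffices to find one point with $\Psi\ne0$.

*The limit is positive.* Assume without loss of generality that $1\in J$. Take $\boldsymbol\beta=(\ln2,0,\dots,0)$ and $\alpha^{(1)}\ne\alpha^{(2)}$. By symmetry, $\mathbf b^*=(\ln y,0,\dots,0)$ for some $y>0$. Given the row sum $r$, the true mean of the first entry is $2r/(m+r)$. Therefore

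$$
\partial_1F_u(\mathbf b^*)=\sum_{r=1}^{m-1}Q_u(r)\,e_r,\qquad e_r=\frac{2r}{m+r}-p_1^{(r)}(\mathbf b^*),
$$

where $Q_u$ is the distribution of the row sum in half $u$.

The fitted probability $p_1^{(r)}$ is strictly increasing in $y$, and the other fitted probabilities equal $(r-p_1^{(r)})/(m-1)$. Computing the odds ratio shows that $e_r$ vanishes exactly when $y$ equals

$$
y_r=2\,\frac{m+r-1}{m+r-2}.
$$

So $e_r$ has the sign of $y_r-y$, and $y_r$ is strictly decreasing in $r$. Since $m\ge3$, the polynomial $\sum_rQ_1(r)e_rX^r$ is non-zero, and its coefficients change sign at most once. By Descartes' rule of signs it has at most one positive root.

If $\partial_1F_1(\mathbf b^*)$ vanished, so would $\partial_1F_2(\mathbf b^*)$. Then both $X=1$ and $X=e^{\alpha^{(2)}-\alpha^{(1)}}$ would be roots, which is impossible. The components of $\nabla F_1(\mathbf b^*)$ sum to zero and the last $m-1$ are equal, so

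$$
\Psi=\frac{m-|J|}{m-1}\,\partial_1F_1(\mathbf b^*)\ne0 .
$$

*No penalty is consistent.* Fix a null point with $\eta=\eta_0>0$. If $\alpha^{(1)}=\alpha^{(2)}$ and $\gamma=0$, then $F_1=F_2$ and $\eta=0$. By continuity, some point with $\gamma\ne0$ has $\eta=\eta_1<\eta_0$. For a penalty $\pi_n$, consistency at the first point requires $\liminf\pi_n/n\ge\eta_0$. At the second it requires $\limsup\pi_n/n\le\eta_1$. These conditions are incompatible. ∎
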